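# Beyond Monotonicity: Attainable Efficiency Bounds of Block Estimators on Discrete Sample Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract:** Consider a model for $n$ discrete variables with a $d$-dimensional parameter. Each block of variables has an efficiency bound, the asymptotic variance of its conditional likelihood estimator, and this bound decreases as the block grows. We determine all further relations between these bounds at a fixed parameter value, allowing arbitrary finite alphabets. Up to closure, a family of bounds occurs exactly when an explicit semidefinite completion problem is solvable. Monotonicity is the only constraint if and only if $d=1$ or $n\le2$. For $d=2$, a monotone family can miss every attainable family by a factor of order $n/\log n$. For $d\ge2^n$, the worst factor lies between a constant times $(4/3)^{n/2}$ and $(4/3)^{n-2}$. If the bounds are prescribed on an arbitrary collection of blocks instead of all blocks, then for $d\ge 2^n$ the worst factor has exact order $\varphi^n/\sqrt n$, where $\varphi$ is the golden ratio. For a scalar parameter we also find, up to closure, the joint range of the variances of the uniformly weighted stochastic and ordinary composite likelihoods with two block sizes.

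**Keywords:** Z-estimator; efficiency bound; composite likelihood; Fisher information inequality; semidefinite completion

## 1. Introduction

Pseudo-likelihood [1] and conditional composite likelihood [2] avoid the normalization constant by conditioning on all variables outside a block. Choosing the blocks is a trade-off between computation and accuracy. It is therefore natural to ask what the accuracy of some blocks implies about the accuracy of others.

Kanamori [3] derived the efficiency bound of stochastic local Z-estimators and proved that enlarging the neighborhoods, under a compatibility condition, can only lower it. For blocks, this is the monotonicity relation $V_A\succeq V_B$ for $A\subset B$. Related comparisons were obtained by Liang and Jordan [4] and, for masked prediction, by Li et al. [5]. There is good reason to expect that nothing more holds in general. Ibinson, Linden and Winter [6] showed that monotonicity is the only inequality between the relative entropies of marginals, and Fisher information is the Hessian of relative entropy.

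We show that this expectation fails for vector parameters, and we measure by how much. First, we give a complete system of inequalities for the efficiency bounds of blocks. Monotonicity is its smallest member. Second, we construct monotone families that violate the system by a factor that is unbounded in $n$ with two parameters, and exponential in $n$ with exponentially many. Third, we replace the monotonicity in block size of [3,5] by a sharp inequality. All results concern correctly specified models at one parameter value, with no restriction on the sizes of the finite alphabets.

Section 2 gives the definitions. Section 3 characterizes the attainable bounds, and Section 4 compares them with the monotone families. Section 5 treats random blocks and composite likelihoods. Section 6 discusses earlier work, and Section 7 lists what remains open.

## 2. Preliminaries

Let $n\ge2$ and $[n]=\{1,\dots,n\}$. A *block* is a nonempty subset of $[n]$, and $\subset$ allows equality. For a symmetric matrix $V$ we write $V[y]=y^\top Vy$. The symbol $\succeq$ denotes the positive semidefinite order, and $\|S\|$ is the operator norm of $S$.

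### 2.1. Efficiency Bounds of Blocks

A *model* is a smooth family of strictly positive probabilities $p_\theta$ on a finite set $\mathcal X_1\times\dots\times\mathcal X_n$, with $\theta$ in an open subset of $\mathbb R^d$. All quantities are evaluated at a fixed true parameter. Let $u=\nabla\log p_\theta$ be the score, and put

$$g_A=\nabla\log p_\theta(x_A|x_{A^c})=u-\mathbb E[u|x_{A^c}],\qquad G_A=\mathbb E[g_Ag_A^\top].$$

For the neighborhoods $\{y:y_{A^c}=x_{A^c}\}$, the efficient score is $g_A$. When $G_A$ is invertible, the efficiency bound is $G_A^{-1}$, and the conditional likelihood attains it [3, Theorem 1 and Remark 1].

If $A\subset B$, then $g_B-g_A$ is a function of $x_{A^c}$, while $\mathbb E[g_A|x_{A^c}]=0$. Hence

$$\mathbb E[g_Ag_B^\top]=G_A\qquad(A\subset B).\tag{1}$$

In particular $G_A\preceq G_B$, which is the block case of [3, Theorem 2].

### 2.2. Attainable Families

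Let $\mathcal A$ be a collection of blocks, and let $V=(V_A)_{A\in\mathcal A}$ be a family of positive definite $d\times d$ matrices.

- $V$ is *monotone* if $V_A\succeq V_B$ whenever $A\subset B$.
- $V$ is *attainable* if $G_A\to V_A^{-1}$ for all $A\in\mathcal A$ along some sequence of models.

The *distortion* $\delta(V)$ is the infimum of the numbers $c\ge1$ for which an attainable family $V'$ satisfies

$$V_A\preceq V'_A\preceq cV_A\qquad(A\in\mathcal A).\tag{2}$$

**Remark 1.** The limit is needed only on the boundary. Take two models with true parameter $0$, run them independently at $\sqrt t\,\theta$ and $\sqrt{1-t}\,\theta$, and pair their $i$-th coordinates. This shows that the families $(G_A)$ that occur exactly form a convex set. A convex set contains the interior of its closure.

## 3. All Inequalities between Efficiency Bounds

### 3.1. Models with Prescribed Projections

In any model, $g_A$ is an orthogonal projection of $u$ onto a space that increases with $A$. We first show that every such system of projections can be imitated by discrete models. The use of secret sharing follows [6].

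**Lemma 1.** *Let $\Pi_A$, $A\subset[n]$, be orthogonal projections on a Euclidean space $H$ whose ranges increase with $A$, with $\Pi_\emptyset=0$ and $\Pi_{[n]}=I$. Let $U:\mathbb R^d\to H$ be linear, with adjoint $U^\top$. Then there is a sequence of exponential family models along which*

$$\mathbb E[g_Ag_B^\top]\to U^\top\Pi_A\Pi_BU\qquad\text{for all }A,B.$$

**Proof.** The projections $P_B=I-\Pi_{B^c}$ also increase with $B$. Let $Z$ be standard Gaussian in $H$. For each block $B$, choose a finitely valued function $Z_B$ of $P_BZ$ within $L^2$-distance $\varepsilon$ of $P_BZ$. Label its values by distinct elements of a finite cyclic group.

Given $Z$, and independently for each $B$, draw $(r_{B,i})_{i\in B}$ uniformly among the tuples whose sum is the label of $Z_B$. Put $x_i=(r_{B,i})_{B\ni i}$.

Every proper subtuple of $(r_{B,i})_{i\in B}$ is uniform, whatever the value of $Z$. Thus $x_B$ determines the variables $Z_C$ with $C\subset B$, and its conditional law given $Z$ depends only on them. Let $\mathcal F_B$ be the $\sigma$-field that they generate. These variables are functions of $P_BZ$, which is independent of $Z-P_BZ$. Therefore

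$$\mathbb E[Z|x_B]=\mathbb E[Z|\mathcal F_B]=\mathbb E[P_BZ|\mathcal F_B].$$

This is within $\varepsilon$ of $P_BZ$ in $L^2$, because $Z_B$ is $\mathcal F_B$-measurable. For $B=\emptyset$ both vectors vanish. With $t(x)=U^\top Z_{[n]}$, it follows that $t-\mathbb E[t|x_{A^c}]$ is within $3\varepsilon\|U\|$ of $U^\top\Pi_AZ$.

Let $p$ be the law of $x$, and extend $t$ by zero outside its support. Let $p^\eta$ be the mixture of $p$ with weight $\eta$ on the uniform law. At $\theta=0$, the model $p_\theta\propto p^\eta e^{\theta^\top t}$ has $g_A=t-\mathbb E_{p^\eta}[t|x_{A^c}]$. As $\eta\to0$, these functions stay bounded and converge to $t-\mathbb E_p[t|x_{A^c}]$ on the support of $p$. Let $\eta\to0$ and then $\varepsilon\to0$. □

### 3.2. Characterization

Let $\mathcal H=(\mathbb R^d)^{\mathcal A}$, with elements $a=(a_A)$, and put $\Sigma a=\sum_Aa_A$. For $B\subset[n]$, let $\mathcal H_B$ consist of the $a$ with $a_A=0$ unless $A\subset B$. A matrix $R$ on $\mathcal H$ has $d\times d$ submatrices $R_{AB}$.

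**Theorem 1.** *For a positive definite family $V$ on $\mathcal A$ and a number $c\ge1$, the following are equivalent.*

*(a) Some attainable family $V'$ satisfies (2).*

*(b) For all finite lists $(A_i)$ and $(B_j)$ in $\mathcal A$, with repetitions allowed, all vectors $y_i\in\mathbb R^d$, and all real matrices $S$ with $S_{ji}=0$ unless $A_i\subset B_j$,*

$$\sum_jV_{B_j}\Big[\sum_iS_{ji}y_i\Big]\le c\,\|S\|^2\sum_iV_{A_i}[y_i].\tag{3}$$

*(c) There is $R\succeq0$ on $\mathcal H$ such that $R_{AA}\preceq cV_A$ for all $A\in\mathcal A$, and*

$$R[a]\ge V_B[\Sigma a]\qquad(B\in\mathcal A,\ a\in\mathcal H_B).\tag{4}$$

**Proof.** *(a) implies (b).* In a model with invertible $G_A$, $A\in\mathcal A$, put

$$\xi_i=y_i^\top G_{A_i}^{-1}g_{A_i},\qquad\zeta_j=\sum_iS_{ji}\xi_i.$$

By (1), $\mathbb E[g_{B_j}\zeta_j]=\sum_iS_{ji}y_i$. Projecting $\zeta_j$ onto the span of the components of $g_{B_j}$ gives $\mathbb E\zeta_j^2\ge G_{B_j}^{-1}[\sum_iS_{ji}y_i]$. Moreover, $\sum_j\zeta_j^2\le\|S\|^2\sum_i\xi_i^2$ and $\mathbb E\xi_i^2=G_{A_i}^{-1}[y_i]$. Passing to the limit, every attainable $V'$ satisfies (3) with constant $1$. Now apply (2).

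*(b) implies (c).* Let $\mathcal R$ be the set of $R\succeq0$ satisfying (4). Let $\mathcal Q$ be the set of families $(Q_A)$ with $Q_A\succeq R_{AA}$ for some $R\in\mathcal R$. This set is convex. It is also closed, since a positive semidefinite matrix is bounded in terms of its diagonal.

Suppose that $cV\notin\mathcal Q$. Strict separation gives a symmetric block diagonal matrix $W=\operatorname{diag}(W_A)$ with

$$c\sum_A\operatorname{tr}(W_AV_A)<\inf_{R\in\mathcal R}\operatorname{tr}(WR).\tag{5}$$

Here $W\succeq0$, because $\mathcal Q$ is upward closed. After adding a small multiple of $I$, we may assume $W\succ0$.

The right side of (5) is a semidefinite program that is bounded below, and a large multiple of $I$ is strictly feasible. Apply strong duality and write the dual matrices as sums of rank-one matrices. We obtain finitely many vectors $a_j\in\mathcal H_{B_j}$ such that

$$\sum_ja_ja_j^\top\preceq W,\qquad\sum_jV_{B_j}[\Sigma a_j]=\inf_{R\in\mathcal R}\operatorname{tr}(WR).$$

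The $i$-th column of $W^{1/2}$ is a vector $y_i\in\mathbb R^d$ placed in a single component $A_i$. Let $S$ have rows $(W^{-1/2}a_j)^\top$. Then $\|S\|\le1$, and $S_{ji}=0$ unless $A_i\subset B_j$. Furthermore,

$$\Sigma a_j=\sum_iS_{ji}y_i,\qquad\sum_iV_{A_i}[y_i]=\sum_A\operatorname{tr}(W_AV_A).$$

Thus (5) contradicts (3).

*(c) implies (a).* Give $\mathcal H$ the inner product defined by $R+\varepsilon I$. Let $\Pi_B$ project onto $\mathcal H_B$, and let $U$ be the adjoint of $\Sigma$. Then

$$(U^\top\Pi_BU)[z]=\max_{a\in\mathcal H_B}\big\{2z^\top\Sigma a-(R+\varepsilon I)[a]\big\}.$$

For $B\in\mathcal A$, this is at most $V_B^{-1}[z]$ by (4). Restricting $a$ to the component $B$ shows that it is at least $(cV_B+\varepsilon I)^{-1}[z]$. Lemma 1 therefore gives an attainable family between $V$ and $cV+\varepsilon I$. Take a limit point as $\varepsilon\to0$. □

**Corollary 1.** *A positive definite family $V$ is attainable if and only if there is $R\succeq0$ on $\mathcal H$ with $R_{AB}=V_B$ for all $A\subset B$ in $\mathcal A$.*

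**Proof.** Suppose that (c) holds with $c=1$. The form $R[a]-V_B[\Sigma a]$ is nonnegative on $\mathcal H_B$ and vanishes on the component $B$. That component is therefore in its kernel, which gives $R_{AB}=V_B$.

Conversely, let $R$ be as stated and let $a\in\mathcal H_B$. Let $b$ be the vector $\Sigma a$ placed in the component $B$. Then

$$0\le R[a-b]=R[a]-V_B[\Sigma a],\tag{6}$$

so (c) holds with $c=1$. □

**Example 1** (Single sites and pairs)**.** A $1\times1$ matrix $S$ in (3) gives monotonicity. The oriented incidence matrix of the complete graph has $\|S\|^2=n$, so every attainable family also satisfies

$$\sum_{i<j}V_{\{i,j\}}[y_i-y_j]\le n\sum_iV_{\{i\}}[y_i].\tag{7}$$

Monotonicity and the triangle inequality give only the constant $2(n-1)$. We show below that, for $d\ge2$, no smaller constant follows from monotonicity.

**Remark 2.** The marginal scores $\nabla\log p_\theta(x_A)=u-g_{A^c}$ satisfy the analogue of (1). Lemma 1 holds for them as well, as one sees by applying it to $I-\Pi_{A^c}$. Hence Sections 3 and 4 apply without change to the inverse Fisher information matrices of the marginals.

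## 4. The Gap between Monotonicity and Attainability

### 4.1. Families Indexed by All Blocks

Let $\Delta(n,d)$ be the supremum of $\delta(V)$ over monotone families indexed by all blocks. By Theorem 1, it is the largest factor by which an inequality (3) improves on what monotonicity implies.

**Theorem 2.** *We have $\Delta(n,1)=1$, and $\Delta(n,d)\le(4/3)^{n-2}$ for every $d$.*

**Proof.** For $d=1$, apply Corollary 1 to the Brownian covariance $R_{AB}=\min(V_A,V_B)$.

For general $d$, put $V_\emptyset=\sum_AV_A$ and write $A'=A\cap\{1,2\}$. For each $C\subset\{3,\dots,n\}$, there are centered random vectors $\psi^C_T$, $T\subset\{1,2\}$, with

$$\mathbb E[\psi^C_{T_1}(\psi^C_{T_2})^\top]=V_{T_2\cup C}\qquad(T_1\subset T_2).$$

To construct them, go down each of the two maximal chains from $\{1,2\}$ to $\emptyset$, starting with a Gaussian vector and adding independent Gaussian increments. Monotonicity makes this possible. Both chains give the same joint law to their endpoints, so they can be glued conditionally independently given the endpoints.

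Next, take the unit vectors

$$\mu_0=(\tfrac{\sqrt3}2,\tfrac12),\quad\mu_1=(0,1),\quad\nu_0=(1,0),\quad\nu_1=(\tfrac12,\tfrac{\sqrt3}2).$$

Put $\mu_A=\bigotimes_{i\ge3}\mu_{\mathbf 1[i\in A]}$, and define $\nu_B$ likewise. Index their coordinates by $C\subset\{3,\dots,n\}$, where $i\in C$ selects the second coordinate of the $i$-th factor. Then:

- $\mu_A(C)=0$ unless $A\subset A'\cup C$;
- $\nu_B(C)=0$ unless $C\subset B$;
- $\langle\mu_A,\nu_B\rangle=(3/4)^{(n-2)/2}$ for $A\subset B$.

With $c=(4/3)^{n-2}$, define

$$R[a]=c\sum_C\mathbb E\Big(\sum_A\mu_A(C)\,a_A^\top\psi^C_{A'}\Big)^2.$$

Then $R_{AA}=c\sum_C\mu_A(C)^2V_{A'\cup C}\preceq cV_A$.

Let $a\in\mathcal H_B$ and $b_C=\sum_A\mu_A(C)a_A$. By the computation in (6), the expectation indexed by $C$ is at least $V_{B'\cup C}[b_C]$. Monotonicity and the Cauchy–Schwarz inequality give

$$R[a]\ge c\sum_{C\subset B}V_B[b_C]\ge c\,V_B\Big[\sum_C\nu_B(C)b_C\Big]=V_B[\Sigma a].$$

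This verifies condition (c) of Theorem 1. □

### 4.2. Lower Bounds

We use two tools. The first says that several rank-one forms can be dominated at almost no cost in one chosen direction.

**Lemma 2.** *Let $y\ne0$, and let finitely many vectors $w_j$ satisfy $|w_j^\top y|\le b$. For each $\varepsilon>0$ there is $Q\succeq 0$ with $Q\succeq w_jw_j^\top$ for all $j$ and $Q[y]=(1+\varepsilon)b^2$.*

**Proof.** For $z\perp y$, set $Q[ty+z]=(1+\varepsilon)b^2t^2+(1+\varepsilon^{-1})\|z\|^2\max_j\|w_j\|^2$. □

The second tool is a bound of Bandeira and van Handel [7, Corollary 3.12], applied to the symmetric dilation of a matrix. Let an $N\times N$ matrix $X$ have independent uniform signs in prescribed positions, at most $D$ in each row and column, and zeros elsewhere. Then, for an absolute constant $c_0>0$,

$$\Pr\big(\|X\|\ge4\sqrt D\big)\le2Ne^{-D/c_0}.\tag{8}$$

**Theorem 3.** *There is an absolute constant $\kappa>0$ such that:*

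*(i) $\Delta(n,d)\ge2(n-1)/n$ for $d\ge2$;*

*(ii) $\Delta(n,d)\ge\kappa\,n/\log n$ for $d\ge2$;*

*(iii) $\Delta(n,d)\ge\kappa\,(4/3)^{n/2}$ for $d\ge2^n$.*

**Proof.** In each case we give a monotone family and an instance of (3) that forces $c$ to be large. Semidefinite families suffice, since we can add a vanishing multiple of $I$.

An example extends to larger $d$ by padding. It extends from $n_0$ variables to $n>n_0$ by using $V_{A\cap[n_0]}$, with $V_\emptyset$ chosen to dominate the family. Since $\Delta\ge1$, we may assume in (ii) and (iii) that $n$ is large.

*(i)* Take pairwise linearly independent $y_1,\dots,y_n\in\mathbb R^2$. For $i<j$, choose $w_{ij}$ with $w_{ij}^\top y_i=1$ and $w_{ij}^\top y_j=-1$. Put $V_{\{i,j\}}=w_{ij}w_{ij}^\top$, and put $V_A=0$ for $|A|\ge3$. Lemma 2 gives $V_{\{i\}}$ that dominates every $V_{\{i,j\}}$ and has $V_{\{i\}}[y_i]=1+\varepsilon$. The two sides of (7) are then $2n(n-1)$ and $n^2(1+\varepsilon)$. Let $\varepsilon\to0$.

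*(ii)* Let $m=\lceil2\log_2n\rceil$, $q=2^m$ and $L=\lfloor n/(2m)\rfloor$, so that $L\le\sqrt q$. Let $h$ be a $q\times q$ Hadamard matrix. For a point $z\in[q]^L$, define

$$\sigma_j(z)=\prod_{i<j}h(z_i,z_j),\qquad y_z=\Big(1,\ \sum_{j=1}^L3^{-j}\sigma_j(z)\Big)^\top.$$

A *line in direction $j$* is a set of $q$ points obtained by varying $z_j$ alone. On such a line $\lambda$, the signs $\sigma_i$ with $i<j$ are constant. The vector $w_\lambda=3^j(-\sum_{i<j}3^{-i}\sigma_i,\,1)^\top$ is therefore well defined, and

$$|w_\lambda^\top y_z-\sigma_j(z)|\le\tfrac12\qquad(z\in\lambda).\tag{9}$$

Put $Q_\lambda=w_\lambda w_\lambda^\top$. Lemma 2 gives $Q_z$ with $Q_z[y_z]=3$ and $Q_z\succeq Q_\lambda$ for all $\lambda\ni z$.

We now encode points and lines as blocks. Write $z$ as a string of $mL$ bits. Use $2mL\le n$ variables indexed by pairs (position, bit), and let $A_z$ consist of the pairs that occur in $z$. Put $B_\lambda=\bigcup_{z\in\lambda}A_z$. For a block $C$, let $P(C)=\{z:A_z\subset C\}$. Then $P(A_z)=\{z\}$ and $P(B_\lambda)=\lambda$. Define

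$$V_C=\begin{cases}\sum_zQ_z,&P(C)=\emptyset,\\ Q_z,&P(C)=\{z\},\\ Q_\lambda,&|P(C)|\ge2\text{ and }P(C)\subset\lambda,\\ 0,&\text{otherwise.}\end{cases}$$

Two distinct points lie on at most one line, so this family is well defined and monotone.

Let $S_{\lambda z}=\sigma_j(z)$ if $z\in\lambda$ and $\lambda$ has direction $j$, and let $S_{\lambda z}=0$ otherwise. Partition $SS^\top$ by directions. Its diagonal parts equal $qI$. For $i<j$, its $(i,j)$ part is a direct sum of $q\times q$ matrices, one for each choice of the other coordinates, with entries $\sigma_i(z)\sigma_j(z)$ indexed by $(z_j,z_i)$.

Each such entry is $h(z_i,z_j)$ times a sign that does not depend on $z_i$ and a sign that does not depend on $z_j$. These matrices therefore have norm $\sqrt q$, and

$$\|S\|^2\le q+(L-1)\sqrt q\le2q.$$

By (9), each of the $Lq^{L-1}$ lines contributes at least $q^2/4$ to the left side of (3). The right side is at most $c\cdot2q\cdot3q^L$. Hence $c\ge L/24$.

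*(iii)* We may assume that $6$ divides $n$. Put

$$k=n/3,\qquad N=\binom nk,\qquad D=\binom{n-k}k,\qquad s=\binom{n/2}k.$$

In this part, $A$ ranges over sets of size $k$ and $B$ over sets of size $n-k$. Let $S_{BA}$ be independent uniform signs for $A\subset B$, and zero otherwise. Each row and each column has $D$ nonzero entries.

For $|C|=n/2$, let $S_C$ be the $s\times s$ submatrix with $A\subset C\subset B$. We have $s\le D$, and $s$ grows exponentially in $n$. By (8) and a union bound, we can fix the signs so that

$$\|S\|^2\le16D,\qquad\|S_C\|^2\le16s\quad\text{for all such }C.$$

Take $d=N$. For $y=(y_A)\in\mathbb R^N$, define

$$V_C[y]=\begin{cases}32s\sum_{A\subset C}y_A^2+32D\sum_{A\not\subset C}y_A^2,&|C|\le n/2,\\[3pt]\sum_{B\supset C}(Sy)_B^2,&|C|>n/2.\end{cases}$$

This is monotone within each of the two ranges. For $|C|=n/2$, split $y=y'+y''$, where $y'$ keeps the coordinates $A\subset C$. Then

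$$\sum_{B\supset C}(Sy)_B^2\le2\|S_C\|^2\|y'\|^2+2\|S\|^2\|y''\|^2\le V_C[y].$$

Every inclusion between the two ranges passes through a set of size $n/2$. Hence the whole family is monotone.

Apply (3) to $S$ and the standard basis vectors $e_A$. We have $V_A[e_A]=32s$ and $V_B[\sum_AS_{BA}e_A]=D^2$. Thus $ND^2\le c\cdot16D\cdot32sN$, which gives $c\ge D/(512s)$. By Stirling's formula, $D$ has order $2^{2n/3}/\sqrt n$ and $s$ has order $3^{n/2}2^{-n/3}/\sqrt n$. Their ratio has order $(4/3)^{n/2}$. □

Theorem 2 and Theorem 3(i) together give the following.

**Corollary 2.** *Every monotone positive definite family on all blocks is attainable if and only if $d=1$ or $n\le2$. Moreover, $\Delta(3,d)=4/3$ for all $d\ge2$.*

### 4.3. Arbitrary Collections of Blocks

Often only selected blocks are compared. Let $\Delta^*(n,d)$ be the supremum of $\delta(V)$ over all collections $\mathcal A$ and all monotone families on $\mathcal A$. For large $d$, its order can be found exactly.

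**Theorem 4.** *Let $\varphi=(1+\sqrt5)/2$. There are absolute constants $\kappa_1,\kappa_2>0$ such that, for $d\ge2^n$,*

$$\kappa_1\frac{\varphi^n}{\sqrt n}\le\Delta^*(n,d)\le\kappa_2\frac{\varphi^n}{\sqrt n}.$$

*The upper bound holds for every $d$.*

**Proof.** By Stirling's formula, $D=\max_k\binom{n-k}k$ has order $\varphi^n/\sqrt n$, and the maximizer is $k=(5-\sqrt5)n/10+O(1)$.

For the lower bound, take $n$ large and let $\mathcal A$ consist of the sets $A$ of size $k$ and the sets $B$ of size $n-k$. By (8), there is a sign matrix $S$ on the pairs $A\subset B$ with $\|S\|^2\le16D$. Take $d=\binom nk$ and $V_B[y]=(Sy)_B^2$. Lemma 2 gives $V_A$ that dominates all $V_B$ and has $V_A[e_A]=2$. Applying (3) to $S$ and the vectors $e_A$ gives $c\ge D/32$.

For the upper bound, call a pair $A\subset B$ *low* if $|A|+|B|\le n$, and *high* otherwise. Put

$$M=\max_{0\le b\le n}\sum_{j\le b}\binom{n-b}j.$$

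Each $B$ is the larger member of at most $M$ low pairs. Each $A$ is the smaller member of at most $M$ high pairs. Define

$$R[a]=2M\sum_AV_A[a_A]+2\sum_BV_B\Big[\sum_{A:\,(A,B)\text{ high}}a_A\Big].$$

Monotonicity gives $R_{AA}\preceq4MV_A$. For $a\in\mathcal H_B$, split $\Sigma a$ into its low and high parts. The form $V_B$ is at most $M\sum_AV_A[a_A]$ on the low part, so (4) holds. Hence $\delta(V)\le4M$.

It remains to show that $M=O(D)$. If $b\le0.31n$, each term in the sum defining $M$ is at most $31/38$ times the next, so the sum is $O(D)$. If $b>0.31n$, the sum is at most $2^{0.69n}$, and $2^{0.69}<\varphi$. □

## 5. Random Blocks and Composite Likelihoods

For a scalar parameter, Theorem 2 leaves no room to improve monotonicity using the bounds $V_A$ alone. An improvement becomes possible once the variance of the composite likelihood is taken into account.

### 5.1. Two Sources of Loss

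Let $\bar g_k$ and $\bar G_k$ be the averages of $g_A$ and $G_A$ over $|A|=k$, and let $F=G_{[n]}$ be the Fisher information. Assume that $\bar G_k\succ0$.

The stochastic composite likelihood draws one uniform block of size $k$ for each observation, and its asymptotic variance is $\bar G_k^{-1}$. The ordinary composite likelihood uses all blocks of size $k$, and its asymptotic variance is

$$\Omega_k=\bar G_k^{-1}\,\mathbb E[\bar g_k\bar g_k^\top]\,\bar G_k^{-1}.$$

These satisfy $F^{-1}\preceq\Omega_k\preceq\bar G_k^{-1}$; see [3, Sections 4.2 and 5.2] for the variance formulas and the second inequality. Fix $v\in\mathbb R^d$, and define $\alpha_k,\beta_k\ge0$ by

$$\alpha_k^2=(\Omega_k-F^{-1})[v],\qquad\beta_k^2=(\bar G_k^{-1}-\Omega_k)[v].$$

These are the losses due to conditioning and to sampling the block, respectively. For $k<l$, the results of [3, Theorem 2] and [5, Theorem 1] give $\alpha_l^2+\beta_l^2\le\alpha_k^2+\beta_k^2$.

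### 5.2. The Exact Region

**Theorem 5.** *Let $1\le k<l<n$ and $\rho=\sqrt{k(n-l)/(l(n-k))}$. Every model with $\bar G_k\succ0$ satisfies*

$$\alpha_l^2+\beta_l^2\le\alpha_k\alpha_l+\rho\,\beta_k\beta_l.\tag{10}$$

*Conversely, any four nonnegative numbers satisfying (10) are the limits of $(\alpha_k,\beta_k,\alpha_l,\beta_l)$ along a sequence of one-parameter models with $v=1$ and $F\to1$.*

**Proof.** Let $A\subset B$ be a uniform nested pair of sizes $k$ and $l$, independent of $x$. For a set $C$ of either size, put

$$f_C=v^\top(\bar G_{|C|}^{-1}g_C-F^{-1}u).$$

Averaging (1) over the pair gives

$$\mathbb E[f_Af_B]=\alpha_l^2+\beta_l^2,\qquad\mathbb E\big[\mathbb E[f_A|x]^2\big]=\alpha_k^2,\qquad\mathbb E[\operatorname{Var}(f_A|x)]=\beta_k^2.$$

The last two identities also hold for $B$ and $l$. The correlation between a function of $A$ and a function of $B$ is at most $\rho$, as shown in the Appendix. Apply this bound for each fixed $x$, and then apply the Cauchy–Schwarz inequality to both terms of

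$$\mathbb E[f_Af_B]=\mathbb E\big[\mathbb E[f_A|x]\,\mathbb E[f_B|x]\big]+\mathbb E[\operatorname{Cov}(f_A,f_B|x)].$$

This proves (10).

For the converse, choose $\tau\in[0,1]$ so that the left side of (10) equals $\tau$ times the right side. Choose unit vectors $\eta_k,\eta_l\in\mathbb R^2$ with inner product $\tau$. Let $z_C\in\mathbb R^n$ be the unit vector in the direction of $\mathbf 1_C-(|C|/n)\mathbf 1$. These vectors average to zero over each size, and $\langle z_A,z_B\rangle=\rho$ for nested sets of sizes $k$ and $l$.

In $H=\mathbb R\oplus(\mathbb R^{n+1}\otimes\mathbb R^2)$, put $U=(1,0)$ and

$$h_C=\frac{\big(1,\ (\alpha_j,\beta_jz_C)\otimes\eta_j\big)}{1+\alpha_j^2+\beta_j^2}\qquad(|C|=j\in\{k,l\}).$$

The normalization and the choice of $\tau$ give $\langle h_A,U-h_B\rangle=0$ whenever $A\subset B$ and both sizes belong to $\{k,l\}$.

For $C\ne[n]$, let $\Pi_C$ project onto the span of the $h_A$ with $A\subset C$, and let $\Pi_{[n]}=I$. Then $\Pi_CU=h_C$ for $|C|\in\{k,l\}$. Lemma 1 gives models with

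$$F\to1,\qquad\bar G_j^{-1}\to1+\alpha_j^2+\beta_j^2,\qquad\Omega_j\to1+\alpha_j^2\qquad(j=k,l).\quad\square$$

Thus $(\alpha_l,\beta_l)$ lies in the disk whose diameter joins the origin to $(\alpha_k,\rho\beta_k)$. The point of this disk farthest from the origin and its rightmost point give the following bounds.

**Corollary 3.** *Under the assumptions of Theorem 5,*

$$\bar G_l^{-1}\preceq\rho^2\,\bar G_k^{-1}+(1-\rho^2)\,\Omega_k,\qquad\alpha_l\le\tfrac12\Big(\alpha_k+\sqrt{\alpha_k^2+\rho^2\beta_k^2}\Big).$$

*For every prescribed limit of $(\alpha_k,\beta_k)$, each bound is approached by one-parameter models.*

## 6. Relation to Existing Works

### 6.1. Comparisons of Information

The results of [3–5] order the variances of two estimators. Theorem 1 gives all joint constraints on the bounds of any collection of blocks. Its scalar case, $\Delta(n,1)=1$, is the Fisher information counterpart of [6].

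It is known that pairwise comparisons need not admit a joint realization, both for the stochastic order [8] and for the Blackwell order [9]. Here only the information matrices are prescribed, and the distributions are free. To our knowledge, the characterization of these matrices and the quantitative bounds of Section 4 are new.

Xu, Reid and Xu [10] gave examples in which higher-dimensional components make a composite likelihood less efficient. For uniformly weighted conditional blocks, Corollary 3 gives the largest possible deterioration in terms of the two losses of the smaller blocks.

### 6.2. Dilation Theory

A monotone family defines contractions $V_B^{1/2}V_A^{-1/2}$ that compose along chains, and several of our arguments adapt ideas from operator theory.

Condition (3) is a complete boundedness condition. The linear algebra in Theorem 1 is a finite-dimensional form of Arveson's dilation theorem and Paulsen's similarity theorem [11]. The change between $n=2$ and $n=3$ parallels Andô's theorem and Parrott's example [11]; see Davidson [12] for general partial orders.

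The vectors $\mu_i,\nu_i$ in Theorem 2 give the standard factorization of the $2\times2$ triangular truncation [13]. Joining two halves of a construction by random signs, as in Theorem 3(iii), goes back to counterexamples to von Neumann's inequality by Varopoulos and by Dixon [14]. Theorem 4 adapts the method for Schur multipliers of splitting a pattern into a row-sparse part and a column-sparse part, with random signs for the converse [15].

## 7. Conclusions

At a fixed parameter value, and up to closure, the efficiency bounds of blocks are characterized by one semidefinite completion condition. This condition reduces to monotonicity exactly when the parameter is scalar or there are at most two variables. It can be stronger by an unbounded factor with two parameters, and by an exponential factor with exponentially many.

Three questions remain open. We have not determined the exponential growth rate of $\sup_d\Delta(n,d)$, whose base lies between $2/\sqrt3$ and $4/3$. For fixed $d\ge2$, our upper and lower bounds are far apart. Finally, Lemma 1 uses large alphabets. The inequalities proved here hold for binary variables too, but binary models may satisfy further ones.

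## Appendix. Correlation of Nested Random Blocks

We include the standard contraction argument for the bound used in Theorem 5; see [16, Chapter 13]. For a function $f$ on sets of a fixed size, let $\operatorname{Lip}(f)$ be its largest change when one element is exchanged.

Let $B'$ be obtained from $B$ by exchanging $i\in B$ for $j\notin B$. Couple their uniform $k$-subsets by the transposition of $i$ and $j$. The subsets differ with probability $k/l$, so the map $f\mapsto\mathbb E[f(A)|B]$ multiplies $\operatorname{Lip}$ by at most $k/l$. The same coupling for supersets gives the factor $(n-l)/(n-k)$.

Hence the self-adjoint operator $f\mapsto\mathbb E[\mathbb E[f(A)|B]|A]$ multiplies $\operatorname{Lip}$ by at most $\rho^2$. Its eigenvalues on centered functions are therefore at most $\rho^2$. This gives $\operatorname{Var}(\mathbb E[f(A)|B])\le\rho^2\operatorname{Var}f(A)$, and the Cauchy–Schwarz inequality gives the correlation bound.
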